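# An Interleaved Search Method for the Exact Solution of the Surrogate Dual of a Bounded Rational Mixed Integer Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute the surrogate dual value of a bounded mixed integer linear program with rational data exactly. The algorithm runs in polynomial time apart from polynomially many sign tests on a subproblem with one side constraint. The value is an algebraic number, and its degree can equal the number $m$ of surrogated constraints. The number of tests is $O(dm^2L\log(mL))$. Here $1\le d\le m$ bounds the rank of the continuous columns, $L=\log_2(mH)$, and $H$ bounds the numerators and common denominator of the cost and constraint values at a vertex. The searches for the multiplier and the value are interleaved so that, up to a logarithmic factor, their costs add.

## 1 Introduction

Our starting point is the problem

$$\min\{cx \mid Ax\ge b,\ x\in X\},\tag{MIP}$$

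in which $A$ has $m\ge2$ rows and the nonempty compact set $X$ carries all other restrictions, integrality among them. Write $r(x):=Ax-b$, $e:=(1,\dots,1)$ and $S:=\{u\in\mathbb R^m\mid u\ge0,\ eu=1\}$. The *surrogate relaxation* and the *surrogate dual* have the values

$$v(SR(u)):=\min\{cx\mid x\in X,\ ur(x)\ge0\},\qquad \alpha^*:=\sup_{u\in S}v(SR(u)).$$

With $X(\alpha):=\{x\in X\mid cx\le\alpha\}$, we also need

$$V_\alpha(u):=\max\{ur(x)\mid x\in X(\alpha)\}\tag{$P(\alpha,u)$}$$

and the nondecreasing function $\phi(\alpha):=\min_{u\in S}V_\alpha(u)$. Empty minima are $+\infty$ and empty maxima are $-\infty$. Since $V_\alpha(u)<0$ exactly when $v(SR(u))>\alpha$,

$$\phi(\alpha)<0\iff\alpha<\alpha^*.\tag{1}$$

A *test* at $(\alpha,u)$ either returns some $x\in X(\alpha)$ with $ur(x)\ge0$, or is *negative* and reports that none exists. One solution of $P(\alpha,u)$ provides a test, even if it is interrupted as soon as the sign is known.

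Multiplier search procedures go back to [10, 20], and the method of Kim and Kim [13] is exact when $X$ is finite. For 0–1 programs, Boros [2] reduces the surrogate dual to a number of knapsack problems that is cubic in $m$. For pure integer programs, Dokka, Letchford and Mansoor [3] prove NP-hardness and, under further conditions, pseudo-polynomial solvability.

Less is known when continuous variables are present. The Benders scheme analysed by Müller et al. [17] either stops or approaches $\alpha^*$ along a subsequence. Boland, Eberhard and Tsoukalas [1] work only with $P(\alpha,u)$, and propose to change $\alpha$ before the sign of $\phi(\alpha)$ has been settled. Their main result, Theorem 2 of [1], says that their trust region method either brackets $\alpha^*$ within a tolerance after finitely many steps, or remains at the level $\alpha^*$ while its model converges. They exclude the second case for pure integer programs, and give no bound on the number of steps.

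For bounded rational mixed integer linear programs, with $H$ and $d$ as in Assumption 1 below and $L:=\log_2(mH)$, Theorem 1 gives two stronger conclusions.

* Valid bounds at distance $\varepsilon\le1$ are always obtained after $O\big((m^2L+md\log(1/\varepsilon))\log\log(4H/\varepsilon)\big)$ tests.
* The value $\alpha^*$ itself, given by its minimal polynomial and an isolating interval, is obtained after $O(dm^2L\log(mL))$ tests.

We know of no earlier exact method for the mixed case with a polynomial number of subproblems. Since $\alpha^*$ can be irrational, no method that outputs a rational bisection point, or $v(SR(u))$ for a rational $u$, can be exact. When $d$ is bounded and $H\ge m$, the second count is optimal up to the factor $\log(mL)$ among deterministic methods that see $X$ only through tests.

Three ideas are involved. First, multipliers are taken from the method of inscribed ellipsoids [11, 22], so that progress at a level is measured by the length of a list of cuts. Second, the interleaving proposed in [1] is given a schedule under which few cuts are wasted. Backtracking in a binary search is familiar from [4], and our bookkeeping is that of [5]. Third, the exact value is recovered by lattice reduction, as in [9] and in the algorithms for stochastic games of [8, 18]. Those algorithms first approximate the value closely. Our function $\phi$ may be very flat near $\alpha^*$, and we show that a level at which $|\phi|$ is small is enough. The proof uses an argument of Gelfond's type [6]. Without the schedule and this last observation, the same estimates would give $O(d^3m^3L^2)$ tests.

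Section 2 presents the algorithm. Section 3 explains how the exact value is recognised, and Section 4 counts the tests and proves the main theorem. Section 5 gives an application and two examples of sharpness.

## 2 Interleaving the Searches for Multiplier and Value

We begin with the way cuts are stored, then describe the search informally, and then specify it. Only compactness of $X$ is needed here.

For a finite sequence $\sigma$ of points of $X$ let

$$K(\sigma):=\{u\in S\mid ur(x)\le0\text{ for all }x\text{ in }\sigma\}.$$

Volumes and interiors are taken in the hyperplane $eu=1$, and $\mu(K)$ is the largest volume of an ellipsoid contained in $K$. If $K(\sigma)$ has interior points, a fixed rule selects an ellipsoid in $K(\sigma)$ of volume at least $\frac{17}{18}\mu(K(\sigma))$, and $u(\sigma)$ is its centre. Otherwise $u(\sigma):=e/m$. For rational $K(\sigma)$, a rational such centre can be computed in polynomial time [7, 12].

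**Definition 1** *A sequence $\sigma=(x_1,\dots,x_p)$ in $X$ is a* chain *if $u(x_1,\dots,x_{j-1})\,r(x_j)\ge0$ for every $j$. Its length is $|\sigma|:=p$. It is* valid *for $\alpha$ if all its points lie in $X(\alpha)$.*

A chain valid for $\alpha$ is valid for every higher level. A test at $(\alpha,u(\sigma))$ either lengthens it or proves $\alpha<\alpha^*$. Lemma 4 will supply a length $N$ at which a chain valid for $\alpha$ shows that $\phi(\alpha)$ is nearly nonnegative.

We search the grid $\alpha_i:=\alpha_0+i\varepsilon$, where $\alpha_0<\min_Xcx$ and the range of interest is $0\le i\le2^\ell$. Plain bisection may build a chain of length $N$ at each of $\ell$ levels and lose it on moving down. We keep a *base chain* $\sigma$, valid for the current lower bound $\alpha_a$, and move down from a trial level after only a few further cuts. Some of these provisional upper bounds are kept as *checkpoints*. Each must stay a prescribed number of cuts ahead of $\sigma$. If a checkpoint turns out to be a lower bound, its chain can replace $\sigma$, and its lead pays for the bisection steps that have to be undone.

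Let $w(j)$ be the largest power of two dividing $j\ge1$. Put $T(0):=\emptyset$ and $T(t):=\{t\}\cup T(t-w(t))$. For instance, $T(13)=\{13,12,8\}$. Thus $T(t)$ arises by deleting the ones of the binary expansion of $t$ from the right. It follows that $T(t+1)\subseteq T(t)\cup\{t+1\}$ and that, for $j\in T(t)$,

$$T(j-w(j))\subseteq T(t),\qquad 2w(j)\text{ divides }j-w(j),\qquad t<j+w(j).\tag{2}$$

At search depth $t$ we hold one checkpoint $(i_j,\tau_j)$ for each $j\in T(t)$, where $\tau_j$ is a chain valid for $\alpha_{i_j}$. It is discarded when $j$ leaves $T(t)$. It is *in order* if

$$i_j>a\quad\text{and}\quad|\tau_j|\ge\min\{N,\ |\sigma|+w(j)\}.\tag{3}$$

All tests are made by the following procedure, which is called with $i>a$ and with a chain $\tau$ valid for $\alpha_i$.

**Extend**$(\tau,i,n)$. While $|\tau|<\min\{n,N\}$, test at $(\alpha_i,u(\tau))$. If a point is returned, append it to $\tau$. If the test is negative, set $a:=i$ and $\hat u:=u(\tau)$, and return with *failure*. If the loop ends, return with *success*.

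**Algorithm SDIS** (surrogate dual by interleaved search; parameters $\alpha_0$, $\varepsilon$ and integers $\ell,N\ge1$)

**Step 0.** Set $a:=0$, $t:=0$, $\hat u:=e/m$, and let $\sigma$ be empty.

**Step 1.** /\* *probe* \*/
Set $i:=a+2^{\ell-t-1}$ and let $\tau$ be a copy of $\sigma$.
Set $n:=|\sigma|+w(t+1)$ if $t+1<\ell$, and $n:=N$ otherwise.
Call Extend$(\tau,i,n)$.

**Step 2.**
- **If** the probe failed, set $\sigma:=\tau$ and go to Step 3.
- **Else if** $t+1=\ell$, stop.
- **Else** *advance*: set $t:=t+1$ and $(i_t,\tau_t):=(i,\tau)$, and go to Step 1.

**Step 3.** /\* *repair* \*/ **While** some checkpoint $j\in T(t)$ is not in order, do (a) and then (b).
- (a) If $i_j>a$, call Extend$(\tau_j,i_j,|\sigma|+w(j))$.
- (b) If now $i_j\le a$, *retreat*: replace $\sigma$ by $\tau_j$ if the latter is longer, and set $t:=j-w(j)$.

**Step 4.** If $|\sigma|=N$ or $a\ge2^\ell$, stop. Otherwise go to Step 1.

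Throughout the run, $a$ and $|\sigma|$ never decrease, no chain is longer than $N$, the chain $\sigma$ is valid for $\alpha_a$, and $v(SR(\hat u))>\alpha_a$. Whenever Step 1 is entered, $t<\ell$, $a<2^\ell$, $|\sigma|<N$, and all checkpoints are in order.

## 3 On the Recognition of the Exact Value

The following hypothesis is in force in this section.

**Assumption 1** *The set $X$ is a nonempty finite union of polytopes, called fibres. Integers $H\ge2$ and $1\le d\le m$ are known such that:*

1. *every vertex $v$ of a fibre has $(cv,r(v))=(\gamma,s)/\nu$, where $\nu\ge1$, $\gamma$ and the entries of $s$ are integers of absolute value at most $H$;*
2. *the vectors $A(x-x')$, with $x,x'$ in a common fibre, together span a space of dimension at most $d$.*

For a bounded rational mixed integer linear program, the fibres arise by fixing the integer variables. One may take for $d$ the rank of the continuous columns of $A$, or $1$ if that rank is zero. Cramer's rule gives an $H$ whose logarithm is polynomial in the input length. If only $X(\bar\alpha)$ is bounded, for a known rational $\bar\alpha\ge\alpha^*$, replacing $X$ by $X(\bar\alpha)$ leaves $\alpha^*$ unchanged.

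Let $R$ be the power of two with $H<R\le2H$, and put

$$h:=\lceil m\log_2(8mH^3)\rceil=O(mL).$$

Then $h\ge7d$ and $dR^d\le2^h$. On $X$ we have $|cx|\le H$ and $\|r(x)\|_\infty\le H$, so either $|\alpha^*|\le H$ or $\alpha^*=+\infty$. Norms of polynomials are those of their coefficient vectors. Let $\mathcal P$ be the finite set of nonzero integer polynomials $p$ with $\deg p\le d$ and $\|p\|_1\le2^h$.

**Lemma 1**
1. *If $-\infty<\phi(\alpha)<0$, some $p\in\mathcal P$ satisfies $0<|p(\alpha)|\le2^h|\phi(\alpha)|$.*
2. *If $k\ge0$ and $2^k\alpha$ are integers and $\phi(\alpha)>-2^{-h-dk}$, then $\alpha\ge\alpha^*$.*
3. *If $\alpha^*$ is finite, it is a root of a member of $\mathcal P$.*

**Proof.** Let $F$ be a fibre. An extreme point $x$ of $F\cap\{cx\le\alpha\}$ is either a vertex of $F$, or the point with $cx=\alpha$ on an edge $[v,v']$ with $cv<\alpha<cv'$. In the second case, with the notation of Assumption 1,

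$$r(x)=\frac{f+\alpha g}{\kappa},\qquad f:=\gamma's-\gamma s',\quad g:=\nu s'-\nu's=\nu\nu'A(v'-v),\quad\kappa:=\gamma'\nu-\gamma\nu'>0.$$

The first case has the same form, with $(f,g,\kappa)=(s,0,\nu)$. All entries of $f,g,\kappa$ are integers of absolute value at most $2H^2$, and the vectors $g$ span a space of dimension at most $d$. Listing these triples over all fibres gives

$$\phi(\alpha)=\min\{\beta\mid u(f_j+\alpha g_j)-\kappa_j\beta\le0\text{ for all }j,\ u\ge0,\ eu=1\}.\tag{4}$$

For part 1, take an optimal vertex of (4). It solves a nonsingular system made up of $eu=1$ and $m$ homogeneous equations. Let $D$ be its determinant. By Cramer's rule $\phi(\alpha)=\pm p(\alpha)/D$, where $p(z)$ is an $m\times m$ determinant whose rows are unit vectors or have the form $f_j+zg_j$.

In the multilinear expansion of $p$, terms with more than $d$ rows $g_j$ vanish, so $\deg p\le d$. Multiplying row norms gives $\|p\|_1\le(4mH^2)^m\le2^h$. Since $\|f_j+\alpha g_j\|_\infty\le\kappa_jH$, it also gives

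$$|D|\le m\big(2H^2(mH+1)\big)^m\le2^h.$$

Finally $p(\alpha)\ne0$, because $\phi(\alpha)\neq0$. This proves part 1.

For part 2, suppose $\alpha<\alpha^*$. By (1) and part 1, some $p\in\mathcal P$ has $0<|p(\alpha)|<2^{-dk}$. This is impossible, as $2^{dk}p(\alpha)$ is an integer.

For part 3, if $\alpha^*=\gamma/\nu$ is the cost of a vertex, use $\nu z-\gamma$. Otherwise the list of triples is nonempty and constant near $\alpha^*$, so $\phi$ is continuous there. By (1), $\phi(\alpha)\to0$ as $\alpha\uparrow\alpha^*$. Since $\mathcal P$ is finite, a single $p$ serves in part 1 along a sequence $\alpha\uparrow\alpha^*$, and then $p(\alpha^*)=0$. ■

Part 2 loses a factor $d$ between the precision of $\alpha$ and that of $\phi$. To avoid this loss in the exact computation, we measure each irreducible factor against its own size. Call $q\in\mathbb Z[z]$ *prime* if it is nonconstant, is irreducible in $\mathbb Z[z]$, and has a positive leading coefficient.

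**Definition 2** *The* weight *of a prime polynomial is*

$$\omega(q):=\frac{\deg q}{d}+\frac{\log_2\|q\|_1}{h}.$$

*We call $q$* critical *at $\alpha\in\mathbb R$ if $\omega(q)\le3$ and $|q(\alpha)|\le2^{-10dh\,\omega(q)}$.*

**Lemma 2**
1. *Let $p\in\mathbb Z[z]$ be nonzero, with $\deg p\le d$ and $\|p\|_2\le2^{h+d}$. Its prime factors have weight at most $3$. If $|p(\alpha)|\le2^{-30dh}$, one of them is critical at $\alpha$.*
2. *At most one prime polynomial is critical at a given $\alpha$, and its derivative is nonzero there.*

**Proof.** Write $p$ as an integer times a product of primes $q_1\cdots q_n$. The Landau–Mignotte inequality [16] states that $\prod_i\|q_i\|_1\le2^{\deg p}\|p\|_2$. Hence $\sum_i\omega(q_i)\le1+(h+2d)/h\le3$. If no factor is critical at $\alpha$, multiplying their values gives $|p(\alpha)|>2^{-30dh}$. This proves part 1.

For part 2 we use a classical resultant bound, proved in the Appendix. Integer polynomials $q_1,q_2$ of degrees $k_1,k_2\ge1$ without a common complex root satisfy

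$$1\le(k_1+k_2)\,\|q_1\|_1^{k_2}\,\|q_2\|_1^{k_1}\max\{|q_1(\alpha)|,|q_2(\alpha)|\}.\tag{5}$$

Suppose distinct primes $q_1,q_2$, of weights $\omega_1\le\omega_2\le3$, are critical at $\alpha$. We have $k_i\le d\omega_i$, $\|q_i\|_1\le2^{h\omega_i}$ and $k_1+k_2\le2^{k_1k_2}$. The right side of (5) is therefore at most $2^{3dh\omega_1\omega_2-10dh\omega_1}<1$, a contradiction.

Now let $q$, of degree $k$ and weight $\omega$, be critical at $\alpha$, and suppose $q'(\alpha)=0$. Then $k\ge2$, and (5) applies to $q$ and $q'$. Using $\|q'\|_1\le k\|q\|_1$ and $(2k-1)k^k\le2^{k^2}$, we obtain the contradiction

$$1\le2^{k^2}\|q\|_1^{2k}|q(\alpha)|\le2^{3dh\omega^2-10dh\omega}<1.\qquad■$$

The next result requires no estimate of how far $\bar\alpha$ lies below $\alpha^*$.

**Proposition 1** *Put $\eta:=2^{-33dh}$. Let $\bar\alpha\in[-R,R]$ be rational, with $\bar\alpha\le\alpha^*+\eta$ and $\phi(\bar\alpha)>-\eta$. Then $\alpha^*$ is finite. Its minimal polynomial and an isolating interval can be computed, without tests, in time polynomial in $d$, $h$ and the encoding length of $\bar\alpha$.*

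**Proof.** Since $\phi(R)>-\eta$, Lemma 1(2) with $k=0$ gives $\alpha^*\le R$. Choose $p^*\in\mathcal P$ vanishing at $\alpha^*$, and let $q^*$ be its prime factor that vanishes there. Let $I\subseteq[-R,R]$ be the closed interval with end points $\bar\alpha$ and $\alpha^*$.

We claim that for every $\alpha\in I$,

$$|p(\alpha)|\le2^{-31dh}\quad\text{for some }p\in\mathcal P.\tag{6}$$

If $\alpha<\alpha^*$, then $\bar\alpha\le\alpha$, so $-\eta<\phi(\alpha)<0$ and Lemma 1(1) applies. If $\alpha\ge\alpha^*$, then $\alpha-\alpha^*\le\eta$, and the mean value theorem gives $|p^*(\alpha)|\le dR^d2^h\eta\le2^{2h}\eta$. This proves (6).

There are finitely many primes $q$ of weight at most $3$. For each, the set of $\alpha\in I$ at which $q$ is critical is closed. By (6) and Lemma 2, these sets cover $I$ and are pairwise disjoint. As $I$ is connected, only one of them is nonempty. Since $q^*$ is critical at $\alpha^*$, it is the unique critical prime at every point of $I$. In particular its derivative has no zero in $I$.

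To find $q^*$, consider the rational lattice of rank $d+1$ formed by the vectors

$$\big(p_0,\dots,p_d,\ 2^{h+31dh}p(\bar\alpha)\big),\qquad p=\textstyle\sum_{i=0}^d p_iz^i\in\mathbb Z[z].$$

By (6) it contains a nonzero vector of length at most $2^{h+1/2}$. In polynomial time, the algorithm of [14] finds a nonzero vector at most $2^{d/2}$ times as long as the shortest one. The corresponding polynomial $\tilde p$ has $\|\tilde p\|_2\le2^{h+d}$ and $|\tilde p(\bar\alpha)|\le2^{d-31dh}\le2^{-30dh}$.

By Lemma 2, exactly one prime dividing $\tilde p$ is critical at $\bar\alpha$, and it is $q^*$. We factor $\tilde p$ in polynomial time [14] and identify $q^*$ by the rational inequality

$$|q(\bar\alpha)|\,\big(2^{h\deg q}\|q\|_1^d\big)^{10}\le1.$$

Finally, take the largest interval containing $\bar\alpha$ on which $(q^*)'$ has no zero. It contains $I$, and $q^*$ is strictly monotone on it. So $\alpha^*$ is the only root of $q^*$ in that interval, and Sturm sequences isolate it in polynomial time. ■

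## 4 Complexity Analysis for Algorithm SDIS

Two facts remain to be shown: a long chain nearly certifies an upper bound, and the schedule produces such a chain quickly. Neither needs Assumption 1. The first rests on a version of Khachiyan's inequality [11, 22].

**Lemma 3** *Let $E,E'$ be full-dimensional ellipsoids in a convex body $K$. If the centre of $E$ is not interior to $E'$, then $\operatorname{vol}E\cdot\operatorname{vol}E'\le\frac89\mu(K)^2$.*

**Proof.** See the Appendix. ■

**Lemma 4** *Let $G,\delta>0$, with $\|r(x)\|_\infty\le G$ on $X$, and put*

$$N:=\lceil17(m-1)\ln(1+G/\delta)\rceil.\tag{7}$$

*If a chain of length $N$ is valid for $\alpha$, then $\phi(\alpha)>-\delta$.*

**Proof.** Let the chain be $(x_1,\dots,x_N)$ and put $K_j:=K(x_1,\dots,x_j)$. Suppose $V_\alpha(u^\circ)\le-\delta$ for some $u^\circ\in S$. With $\lambda:=\delta/(G+\delta)$ we have $(1-\lambda)u^\circ+\lambda S\subseteq K_N$. Hence every $K_j$ has interior points, and $\mu(K_N)\ge\lambda^{m-1}\mu(S)$.

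The function $u\mapsto ur(x_j)$ is nonpositive on $K_j$ and negative at $u^\circ$, so it is negative on the interior of $K_j$. By Definition 1, the centre $u(x_1,\dots,x_{j-1})$ lies outside that interior. Lemma 3, applied in $K_{j-1}$, gives

$$\mu(K_j)\le\tfrac89\cdot\tfrac{18}{17}\,\mu(K_{j-1})=\tfrac{16}{17}\,\mu(K_{j-1}).$$

Thus $\mu(K_N)<\exp(-N/17)\,\mu(S)\le\lambda^{m-1}\mu(S)$, a contradiction. ■

**Proposition 2** *Let $J:=\lfloor\log_2\ell\rfloor+1$. Algorithm SDIS stops after at most $(2J+7)(N+\ell)$ tests. At that point either $a\ge2^\ell$, or a chain of length $N$ is valid for $\alpha_{a+1}$.*

**Proof.** Each execution of Step 3 is finite. Indeed, every retreat lowers $t$, and a pass without a retreat puts one checkpoint in order while leaving $a$ and $\sigma$ unchanged.

A *round* runs from an entry into Step 1 until the next entry, or until the algorithm stops. Every round makes a test. The estimates below hold for any finite initial sequence of rounds, so they also prove termination. The *gain* $\Delta$ of a round is the increase of $|\sigma|$ during it. The gains sum to at most $N$.

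*Retreats.* Put $W(t):=\sum_{j=1}^tw(j)$. Grouping terms by the value of $w$ shows that $W(t)\le Jt$ for $t\le\ell$, and that $W(2^{n+1}-1)=(n+1)2^n$.

Consider a round that contains a retreat and does not stop the algorithm. Suppose it begins at depth $t$ with $|\sigma|=p$. Its last retreat is at some $j\in T(t)$ and leads to depth $t'=j-w(j)$. Checkpoint $j$ was in order when the round began, and when the round ends $\sigma$ is at least as long as $\tau_j$. Therefore

$$N>p+\Delta\ge\min\{N,\ p+w(j)\},$$

which forces $\Delta\ge w(j)$. By (2), $t'$ is a multiple of $2w(j)$ and $t-t'<2w(j)$. Hence

$$t-t'\le2\Delta,\qquad W(t)-W(t')=W(t-t')\le W(2w(j)-1)\le J\Delta.\tag{8}$$

*Advances.* An advance from depth $t$ raises $t$ by one and $W$ by $w(t+1)$. The round that stops the algorithm contains no advance. By (8), the number $Q$ of advances is at most $\ell-1+2N$, and the sum of $w(t+1)$ over all advances is at most $J(\ell+N)$.

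*Tests that return a point.* These are of three kinds.

1. A probe that leads to an advance makes at most $w(t+1)$ of them, giving a total of at most $J(\ell+N)$.
2. Points found by a failed probe are added to $\sigma$, and a successful probe at depth $\ell-1$ finds $N-|\sigma|$ points and stops the algorithm. Together these number at most $N$.
3. A round begins with at most $J$ checkpoints, all in order. The length demanded by (3) rises by at most $\Delta$ during the round, so Step 3 appends at most $J\Delta$ points. The total is at most $JN$.

*Negative tests.* A negative test in Step 3 causes a retreat, and there are at most $Q$ retreats. A failed probe at depth $j$ raises $a$ by $2^{\ell-j-1}$. For $j\ge1$, checkpoint $j$ was created with $i_j=a+2^{\ell-j}$, so it cannot survive a second failed probe at depth $j$. At depth $0$, two failed probes give $a\ge2^\ell$. Thus there are at most $3Q+2\le3\ell+6N$ negative tests.

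The sum of these bounds is at most $(2J+7)(N+\ell)$. A stop in Step 2 has $i=a+1$ and $|\tau|=N$. A stop in Step 4 with $a<2^\ell$ has $|\sigma|=N$, and $\sigma$ is valid for $\alpha_a$, hence for $\alpha_{a+1}$. ■

Lemma 4 and Proposition 2 together give the following.

**Corollary 1** *Let $X$ be compact and let $N$ be as in (7). After at most $(2J+7)(N+\ell)$ tests, SDIS returns $a$ and $\hat u$ with $v(SR(\hat u))>\alpha_a$, such that $a\ge2^\ell$ or $\phi(\alpha_{a+1})>-\delta$.*

In the second case, $\alpha_{a+1}$ is an upper bound for the surrogate dual with right-hand side $b-\delta e$. The corollary uses neither rationality nor linearity, and holds for any continuous objective and constraint functions on $X$. We can now prove the main result.

**Theorem 1** *Under Assumption 1, each of the following tasks is performed by a deterministic algorithm that accesses $X$ only through tests. If $\alpha^*=+\infty$, the algorithm reports this within the same bound.*

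1. *Given $\varepsilon=2^{-k}$, with $k\ge0$ an integer, find $\underline\alpha$ and $\hat u\in S$ with $\underline\alpha<v(SR(\hat u))\le\alpha^*\le\underline\alpha+\varepsilon$. The number of tests is*
$$O\Big(\big(m^2L+md\log(1/\varepsilon)\big)\log\log(4H/\varepsilon)\Big).$$
2. *Find the minimal polynomial of $\alpha^*$, which has degree at most $d$, and a rational interval that isolates $\alpha^*$ among its roots. The number of tests is*
$$O\big(dm^2L\log(mL)\big).$$

*The remaining work is polynomial in $m$, $L$, the largest encoding length of a returned vector $r(x)$, and, in part 1, $k$.*

**Proof.** In both parts run SDIS with $\alpha_0=-R$, $2^\ell=2R/\varepsilon$, and $N$ given by (7) with $G=H$. If it ends with $a\ge2^\ell$, then $\alpha^*>R$, so $\alpha^*=+\infty$. Otherwise put $\underline\alpha:=\alpha_a$ and $\bar\alpha:=\alpha_{a+1}\in[-R,R]$. Corollary 1 gives

$$\bar\alpha-\varepsilon=\underline\alpha<v(SR(\hat u))\le\alpha^*,\qquad\phi(\bar\alpha)>-\delta.$$

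For part 1 take $\delta=2^{-h-dk}$. As $2^k\bar\alpha$ is an integer, Lemma 1(2) gives $\alpha^*\le\bar\alpha$. Here $N=O(m(h+dk))$ and $\ell\le\log_2(4H/\varepsilon)$, which yields the count.

For part 2 take $\varepsilon=\delta=2^{-33dh}$ and apply Proposition 1 to $\bar\alpha$. The degree bound follows from Lemma 1(3). Now $N=O(mdh)$ and $\ell=O(dh)$, so $J=O(\log(mL))$, which yields the count.

Apart from Proposition 1 and bookkeeping, the work consists of computing one centre per test, for a polytope with at most $m+N$ inequalities. ■

**Remark 1** If $SR(u)$ can be solved directly, the factor $\log(mL)$ in part 2 disappears. Build one chain by appending an optimal solution of $SR(u(\sigma))$ a total of $N$ times. If a relaxation is infeasible, then $\alpha^*=+\infty$. Otherwise the chain is valid for the largest value found, and that value satisfies the hypotheses of Proposition 1.

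**Remark 2** The second alternative in Theorem 2 of [1] can also be excluded for their own method, even with real data, when $X(\alpha)$ is a finite union of polytopes and $P(\alpha,u)$ is solved to optimality. In that case $V_\alpha$ is the support function of a polytope. Once a maximiser for $u$ is in their model, the model is exact at every multiplier that exposes the same face. A trial point at which the model is exact is either accepted, or shows that the current iterate minimises the model and so yields an upper bound. The number of consecutive rejections is thus at most the number of faces. This argument gives neither a polynomial bound nor the exact value.

## 5 Implementation and Examples

### 5.1 Explicitly Given Programs

Suppose $X$ is given by rational inequalities and integrality conditions. A returned point can be replaced by an extreme point of $F\cap\{cx\le\alpha\}$, where $F$ is its fibre, by maximising $ur(x)$ in one linear program. The encoding length of this point has a polynomial bound that does not depend on $u$. Theorem 1(2) is then a polynomial time reduction of the exact surrogate dual to tests. This yields a mixed counterpart of the pseudo-polynomiality result in [3].

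**Corollary 2** *Let $X=\{0,1\}^{n_1}\times[0,1]^{n_2}$ and let $A,b,c$ be integral. Then $\alpha^*$ can be computed exactly in time polynomial in the input length and in the largest absolute cost $C$ of a binary variable.*

**Proof.** The cost of the binary part takes at most $n_1C+1$ values $\gamma$. Dynamic programming finds, for each of them, a binary part of that cost with the largest contribution to $ur(x)$. Complete it by a basic optimal solution of the linear program in the continuous variables with budget $\alpha-\gamma$, when that program is feasible. The best candidate solves $P(\alpha,u)$, and Theorem 1(2) applies. ■

### 5.2 Values of Degree $m$

Let $M$ be the $m\times m$ matrix with ones in positions $(j+1,j)$ for $j<m$, $(1,m)$ and $(2,m)$, and zeros elsewhere. It is an irreducible nonnegative matrix with characteristic polynomial $z^m-z-1$ and Perron root $\theta\in(1,2)$. With $y=(y_1,\dots,y_m)$, consider

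$$\min\ 2y_0+\sum_{j=1}^mx_j\quad\text{subject to }x\ge My,$$

where $X$ requires $y_0,\dots,y_m$ to be binary with sum $1$, and $0\le x_j\le2y_j$ for $j\ge1$. The program is feasible, and Assumption 1 holds with $H=2$ and $d=m$.

For $0\le\alpha<2$ we have $V_\alpha(u)=\max_j(\alpha u-uM)_j$. At the positive left Perron vector this is negative whenever $\alpha<\theta$. For every $u$, the vector $\theta u-uM$ is orthogonal to the positive right Perron vector, so $V_\theta(u)\ge0$. By (1), $\alpha^*=\theta$.

The polynomial $z^m-z-1$ is irreducible [21] and has the full symmetric Galois group [19]. So the degree bound in Theorem 1 is attained. For $m=2$ the value is the golden ratio, and for $m\ge5$ it cannot be expressed by radicals.

### 5.3 A Lower Bound on the Number of Tests

The next statement adapts the lower bound of Maass and Turán [15] for learning threshold functions. It concerns tests, which may return any admissible point, and makes no claim about full solutions of $P(\alpha,u)$.

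**Proposition 3** *Let $n:=\lfloor m/2\rfloor$. A deterministic algorithm that accesses $X$ only through tests needs, in the worst case, at least $n\lfloor n\log_2H\rfloor$ of them to distinguish $\alpha^*=0$ from $\alpha^*=1$. This holds already for pure integer programs satisfying Assumption 1.*

**Proof.** Let $b=0$. Give $A$ a column of cost $0$ for every integer vector in $[-H,H]^m$, and a zero column of cost $1$. Let $X$ consist of the unit vectors that select the last column or a column from a hidden set $Z$ of the others. Then $\alpha^*=1$ if the system $us<0$ $(s\in Z)$ is solvable in $S$, and $\alpha^*=0$ otherwise. Tests with $\alpha\notin[0,1)$ can be answered without reference to $Z$.

Name $2n$ of the coordinates of $u$ as $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_n$. For $0\le j\le H^n$ put $[j]:=\sum_ij_i\xi_i$, where $j_1,\dots,j_n$ are the base $H$ digits of $j$ from the lowest upward, and $j_n=H$ is allowed. An adversary first imposes $\xi_1>0$ and $\xi_{i+1}>H\xi_i$, which make $[j]$ strictly increasing in $j$. It also imposes $[l_i]<\zeta_i<[l_i']$, starting from $l_i=0$ and $l_i'=2^{\lfloor n\log_2H\rfloor}$.

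If a query violates an imposed inequality, the adversary returns its column. Otherwise it takes the midpoint $j$ of a range with $l_i'-l_i\ge2$. It imposes and returns one of $\zeta_i<[j]$ and $\zeta_i>[j]$ that the query violates, and halves the range accordingly. This can be done $n\lfloor n\log_2H\rfloor$ times while the system stays solvable. All answers are consistent both with that system and with the unsolvable one obtained by adding $0$ to $Z$. ■

For $H\ge m$ this bound is $\Omega(m^2L)$. Hence Theorem 1(1) is optimal up to its $\log\log$ factor, for every $d$, when $\varepsilon\ge H^{-m/d}$. Theorem 1(2) is optimal up to the factor $\log(mL)$ when $d$ is bounded.

## 6 Future Work

For the exact value, a factor of about $d$ separates Theorem 1(2) from Proposition 3, and we do not know which bound is nearer the truth. We also do not know whether the factor $J$ in Proposition 2 can be removed. The constants here were chosen to keep the proofs short, and no numerical experiments have been made. Since Proposition 2 does not depend on how $u(\sigma)$ is chosen, the same schedule could be tried with the cheaper trust region steps of [1].

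## 7 Appendix

**Proof of (5).** Let $k=k_1+k_2$. The rows of the Sylvester matrix $\Sigma$ are the coefficient vectors of $z^iq_1$ for $0\le i<k_2$ and of $z^iq_2$ for $0\le i<k_1$. Its determinant is a nonzero integer. Bounding cofactors by products of row norms shows that every entry of $\Sigma^{-1}$ has absolute value at most $B:=\|q_1\|_1^{k_2}\|q_2\|_1^{k_1}$. For $y=(1,\alpha,\dots,\alpha^{k-1})$, the entries of $\Sigma y$ are of the form $\alpha^iq_1(\alpha)$ or $\alpha^iq_2(\alpha)$ with $i<k$. Thus

$$\|y\|_\infty\le kB\,\|\Sigma y\|_\infty\le kB\,\|y\|_\infty\max\{|q_1(\alpha)|,|q_2(\alpha)|\}.\qquad■$$

**Proof of Lemma 3.** The statement is affinely invariant. By simultaneous diagonalisation we may assume $E=-y+\Lambda^{-1}\mathbb B$ and $E'=y+\Lambda\mathbb B$. Here $\mathbb B$ is the Euclidean unit ball and $\Lambda$ is diagonal with entries $\lambda_i>0$. Normalise volume so that $\operatorname{vol}\mathbb B=1$. Then $\operatorname{vol}E\cdot\operatorname{vol}E'=1$, and we must show $\mu(K)^2\ge9/8$.

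The support function $\psi$ of $K$ satisfies

$$\psi(v)+yv\ge\|\Lambda^{-1}v\|,\qquad\psi(v)-yv\ge\|\Lambda v\|.$$

Adding these gives $\psi(v)\ge\|\frac12(\Lambda+\Lambda^{-1})v\|$. Multiplying them and using the Cauchy–Schwarz inequality gives $\psi(v)^2\ge\|v\|^2+(yv)^2$. Each conclusion says that $K$ contains a certain ellipsoid, so

$$\mu(K)^2\ge\prod_i\Big(\frac{\lambda_i+\lambda_i^{-1}}2\Big)^2\qquad\text{and}\qquad\mu(K)^2\ge1+\|y\|^2.$$

If some $\lambda_i^2\le\frac12$, the first bound is at least $9/8$. Otherwise the hypothesis $\|\Lambda^{-1}(2y)\|\ge1$ gives $\|y\|^2\ge\frac18$, and the second bound is at least $9/8$. ■
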